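# A NON-MONOTONE ADAPTIVE FILTER CONIC TRUST REGION METHOD WITH AN EXPLICIT Q-ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Zhao (2012) for a non-monotone adaptive filter conic trust region method give a subsequence of gradients tending to zero. They give Q-superlinear convergence if the iterates converge and the Dennis–Moré condition holds. We add one safeguard to the filter and give a rule for the model matrices under which neither assumption is needed.

Let $f$ be a $C^2$ function of $n\ge2$ variables with a compact level set, and let the non-monotone weights be bounded away from one. Then the whole gradient sequence tends to zero. Suppose also that some limit point has a positive definite Hessian, and let $\tau_n>1$ solve $\tau^{n+1}=\tau^n+1$. With a parameter set according to the smoothness of $f$, the iterates converge with Q-order at least $\tau_n$ if the Hessian is locally Lipschitz, and at least $\tau_{n-1}>\tau_n$ if the third derivative is locally Lipschitz. Eventually each iteration uses one function value and one gradient. The second order exceeds the classical R-order $\tau_n$ of secant methods. We also prove that no deterministic method using function values and gradients can guarantee an order above $\tau_{n-1}$ per evaluation for Lipschitz Hessians, or above $1+(1+o(1))\ln n/n$ for any fixed finite smoothness.

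**Keywords:** conic model, filter, non-monotone trust region, multi-point secant method, Q-order, lower bound.

**2020 AMS Subject Classification:** 65K05; 90C30; 90C53

## 1. Introduction

We study the speed at which a conic trust region method can solve

$$\min_{x\in R^n} f(x),\qquad n\ge 2, \tag{1}$$

when only values of $f$ and of its gradient $g$ are available. The following notation is used.

(1): $\|\cdot\|$ is the Euclidean norm or the induced norm, and $\hat s=s/\|s\|$ for a vector $s\neq0$.

(2): For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$.

(3): A sequence $x_k\to x^*$ has *Q-order at least* $t$ if $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^t)$.

(4): For $\alpha>0$, $\tau(m,\alpha)$ is the root $\tau>1$ of $\tau^m(\tau-1)=\alpha$, and $\tau_m=\tau(m,1)$.

(5): Let $\alpha>0$ and $N=\lceil\alpha\rceil+1$. A function is of class $\mathcal H_\alpha$ if it is $C^N$ and its $N$th derivative is Hölder continuous with exponent $2+\alpha-N$. Thus $\mathcal H_1$ means a Lipschitz Hessian, and $\mathcal H_2$ a Lipschitz third derivative.

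Conic models are due to Davidon and Sorensen (see [4, 18]), and Di and Sun (see [6]) combined them with trust regions. Zhao (see [21]) used the subproblem

$$\min_s\ \varphi_k(s)=\frac{g_k^Ts}{1-h_k^Ts}+\frac12\frac{s^TB_ks}{(1-h_k^Ts)^2}\qquad\text{s.t.}\quad \|s\|\le\Delta_k,\quad |1-h_k^Ts|\ge\epsilon_0, \tag{2}$$

together with the averaged reference values of Zhang and Hager (see [19]), the radius update of Hei (see [10]) and a gradient filter like that of Gould, Sainvitu and Toint (see [7]). Theorem 3.9 of [21] concludes that $\liminf\|g_k\|=0$. Theorem 3.10 concludes Q-superlinear convergence, provided that $x_k$ converges to a stationary point where the Hessian is positive definite and locally Lipschitz, and that the Dennis–Moré condition (see [5])

$$\|(B_k-\nabla^2f(x_k))s_k\|=o(\|s_k\|) \tag{3}$$

holds. Condition (3) is not verified there for any update, and it gives no order of convergence.

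For the classical BFGS method, explicit error bounds of the form $(C/k)^{k/2}$ are known (see [12, 16]), but the Q-order can equal one even with exact line searches (see [13]). Doubly exponential convergence for BFGS with specially chosen curvature pairs is the subject of the recent preprint [22]. The sequential multi-point secant method has R-order at least $\tau_n$ when its steps are uniformly linearly independent (see [11, 15]), and it has stabilized and symmetric versions (see [3, 8, 17]). Griewank, Schlenkrich and Walther (see [9]) obtained the R-order $\tau_n$ without an independence assumption, for an update that uses products with the Jacobian. They describe it as the best rate that can be expected on general systems of equations. To our knowledge, $\tau_n$ is also the best order proved so far for (1) with one function value and one gradient per iteration.

A conic model interpolates function values as well as gradients. In one variable this raises the order from $\tau_1=1.618\ldots$ to $\tau_0=2$, as Bjørstad and Nocedal showed (see [1]). We prove that the same gain, from $\tau_n$ to $\tau_{n-1}$, is available in every dimension.

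The algorithm of [21] leaves the generation of $B_k$ open. We specify it and add one safeguard to the filter test. For $f\in C^2$ with a compact level set, and non-monotone weights bounded away from one, we obtain the following.

- The whole sequence $g_k$ tends to zero (Theorem 3.3).
- Let the order parameter satisfy $1<t\le\tau_{n-1}$. Suppose that a limit point has a positive definite Hessian and that $f$ is of class $\mathcal H_\alpha$ near it, where $\alpha=t^n(t-1)$. Then $x_k$ converges with Q-order at least $t$ (Theorem 3.7). This gives $\tau_n$ under the smoothness assumed in [21], and $\tau_{n-1}$ for a Lipschitz third derivative.

On $\mathcal H_\alpha$ with $\alpha\le\tau_{n-1}$, the method therefore reaches the order $\tau(n,\alpha)$. We also show that no deterministic method can guarantee more than $\tau(n-1,\alpha)$ on this class (Theorem 4.1).

Section 2 explains the choice of $B_k$ and states the algorithm. Section 3 contains the global and local analysis, Section 4 proves the lower bound on the error, and Section 5 concludes.

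## 2. Motivation and New Algorithm

### 2.1. Conic Secant Pairs and Multi-point Matrices

We use the same secant vectors as [21]. With $d=f_k-f_{k+1}$, $p=-g_k^Ts_k$ and $q=g_{k+1}^Ts_k$, they are

$$y_k=\beta g_{k+1}-\beta^3g_k,\qquad \beta=\begin{cases}\big(d+\sqrt{d^2+pq}\big)/p,& d^2+pq>0,\\ 1,&\text{otherwise.}\end{cases} \tag{4}$$

Consider a list of pairs $(s^1,y^1),\dots,(s^n,y^n)$, oldest first, for which $S=[s^1,\dots,s^n]$ is nonsingular. The *matrix of the list* is

$$A=S^{-T}ZS^{-1},\qquad Z_{il}=Z_{li}=(s^i)^Ty^l\quad(i\le l). \tag{5}$$

With gradient differences in place of (4), this is the symmetric multi-point secant matrix (see [3, 17]).

The oldest vector $y^1$ is the least accurate one, but it enters (5) only through the number $(s^1)^Ty^1$. Function values are known to improve the curvature estimate along a step (see [20]), and Lemma 3.5 shows that (4) does so. Consequently the second oldest pair governs the error in (5) when $f$ is smooth enough. This is the source of the gain from $\tau_n$ to $\tau_{n-1}$.

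The normalized columns of $S$ must also stay uniformly independent. For this we perturb $B_k$ so that the step misses the solution by a small amount in a chosen direction. The following step is then almost parallel to that direction.

### 2.2. The Choice of the Model Matrix

The substitution $w=s/(1-h_k^Ts)$, whose inverse is $s=w/(1+h_k^Tw)$, turns $\varphi_k(s)$ into $g_k^Tw+\frac12w^TB_kw$. For positive definite $B_k$, the *full step* is

$$s_k^F=\frac{w_k}{1+h_k^Tw_k},\qquad w_k=-B_k^{-1}g_k, \tag{6}$$

provided that the denominator is not zero. For a symmetric matrix $A$, let $[A]_k$ be obtained by replacing each eigenvalue $\lambda$ by $\max\{\lambda,\min\{1,\|g_k\|^{1/2}\}\}$.

The list is maintained during runs of consecutive iterations, which we call *sweeps*. A counter $j$ numbers the sweeps, and a reference matrix $\bar A$ is stored.

**Procedure 2.1 (computation of $B_k$).**

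(a) If a sweep is open, delete the oldest pair of the list and append $(s_{k-1},y_{k-1})$. If $S$ is nonsingular, let $A_k$ be the matrix of the list. Close the sweep unless $S$ is nonsingular and

$$s_{k-1}=s^F_{k-1},\qquad \|g_k\|\le j^2\|g_{k-1}\|^t,\qquad \|A_k-\bar A\|\le1. \tag{7}$$

(b) If no sweep is open and $\|g_k\|\le2^{-j-1}$, increase $j$ by one and open sweep $j$. Choose an orthonormal basis $u_1,\dots,u_n$ with $u_1=\hat g_k$, and fill the list with the *probe pairs*

$$s^i=\|g_k\|u_i,\qquad y^i=g(x_k+s^i)-g_k,\qquad i=1,\dots,n.$$

Let $A_k$ be the matrix of this list, and set $\bar A=A_k$.

(c) If no sweep is open, set $B_k=[\bar A]_k$. Otherwise choose a unit vector $v_k$ orthogonal to $[A_k]_k^{-1}g_k$ and to the $n-2$ vectors $s^3,\dots,s^n$. Let $U_k$ be the Householder reflection with $U_k\hat g_k=v_k$, and set

$$\sigma_k=\min\Big\{j\|g_k\|^{t-1},\frac1{2\|[A_k]_k\|}\Big\},\qquad B_k=\big([A_k]_k^{-1}-\sigma_kU_k\big)^{-1}. \tag{8}$$

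Since $U_k$ is symmetric and $\|U_k\|=1$, during a sweep we have

$$\tfrac23[A_k]_k\preceq B_k\preceq2[A_k]_k,\qquad w_k=-[A_k]_k^{-1}g_k+\sigma_k\|g_k\|v_k. \tag{9}$$

### 2.3. The Algorithm

Write $Pred_k(s)=-\varphi_k(s)$. A *trial step* is a feasible point $s$ of (2) that equals $s_k^F$ whenever $s_k^F$ is feasible, and that satisfies

$$Pred_k(s)\ge\kappa\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|,\ 1\} \tag{10}$$

for a fixed $\kappa>0$. These requirements correspond to Assumption A5 and Lemma 3.3 of [21]. If $\|h_k\|\le\bar\alpha$, an exact solution of (2) meets both. For (10), compare it with the feasible point given by

$$w=-\min\Big\{\frac{\Delta_k}2,\frac{\|g_k\|}{\|B_k\|},\frac{1-\epsilon_0}{2\bar\alpha}\Big\}\,\hat g_k .$$

The filter $\mathcal F$ is a set of gradients. A point $x$ is *acceptable* if for each $\bar g\in\mathcal F$ there is a component $i$ with

$$|g(x)_i|\le|\bar g_i|-\gamma_g\|\bar g\|. \tag{11}$$

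Of Hei's function $R$ we use only that $0<R(r)\le M$ for all $r$, and that $R(r)\ge1+\gamma_2$ for $r\ge c_2$, where $\gamma_2>0$ and $c_2\in(0,1)$.

**Algorithm 2.2**

Step 0: **Initialization.** Choose $x_0$, $\Delta_0>0$, $\bar\alpha>0$, $\eta,\epsilon_0\in(0,1)$, $\gamma_g\in(0,1/\sqrt n)$, $\eta_{max}\in[0,1]$, a symmetric positive definite $\bar A=\bar A_0$, and an order parameter $t\in(1,\tau_{n-1}]$. Set $C_0=f_0$, $Q_0=1$, $\mathcal F=\emptyset$ and $j=k=0$. No sweep is open.

Step 1: **Model.** If $g_k=0$, stop. Otherwise compute $B_k$ by Procedure 2.1, and choose $h_k$ with $\|h_k\|\le\bar\alpha$.

Step 2: **Trial step.** Compute a trial step $s$ and the ratio $r=(C_k-f(x_k+s))/Pred_k(s)$.

Step 3: **Acceptance.** If $r\ge\eta$, accept $s$. If $r<\eta$, $f(x_k+s)\le C_k$ and $x_k+s$ is acceptable, accept $s$ and add $g(x_k+s)$ to $\mathcal F$. In all other cases multiply $\Delta_k$ by a factor in $(0,\frac14]$ and return to Step 2.

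Step 4: **Radius.** Set $x_{k+1}=x_k+s$, $r_k=r$ and $\Delta_{k+1}=R(r_k)\Delta_k$.

Step 5: **Reference value.** Choose $\eta_k\in[0,\eta_{max}]$, and set $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}$. Increase $k$ by one and go to Step 1.

**Remark 2.3.**

(1): The test $f(x_k+s)\le C_k$ is the added safeguard. The inequality $f_{k+1}\le C_k$ is used in [21] (Lemma 3.2), but it does not follow without such a test, because an empty filter accepts any point. Filter entries are never deleted.

(2): The truncated horizontal vectors and the reduction factors of [21] are admissible in Steps 1 and 3. No bound on $\|h_k\|\Delta_k$ is assumed.

(3): Since $B_k$ is positive definite and $\varphi_k(s_k)<0$, we have $g_k^Ts_k\ne0$. Hence (4) is well defined.

(4): While $\|g_k\|\ge\epsilon$, where $0<\epsilon<1$, the probe pairs cost at most $n\log_2(1/\epsilon)$ gradients in total.

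## 3. Convergence Analysis

We suppose that the algorithm does not stop in Step 1, and we make the following assumptions throughout this section.

A1. $f$ is twice continuously differentiable on $R^n$.

A2. The set $\Omega=\{x: f(x)\le f(x_0)\}$ is compact.

Let $L$ bound $\|\nabla^2f\|$ at all points within distance one of $\Omega$, and put $T=\{k: r_k\ge\eta\}$.

**Lemma 3.1.** *At every iteration reached, $f_k\le C_k\le f_0$, and $C_k$ is non-increasing. There is a constant $K$ such that*

$$\tfrac23\min\{1,\|g_k\|^{1/2}\}\,I\preceq B_k\preceq KI. \tag{12}$$

*If $\|g_k\|/\lambda_{min}(B_k)\le1/(4\bar\alpha)$, then every trial step satisfies*

$$\|s\|\le4\|g_k\|/\lambda_{min}(B_k). \tag{13}$$

**Proof.** Every accepted step has $f_{k+1}\le C_k$, and $C_{k+1}$ is a convex combination of $C_k$ and $f_{k+1}$. Hence $f_{k+1}\le C_{k+1}\le C_k$, and the iterates lie in $\Omega$.

For a list of probe pairs, $S/\|g_k\|$ is orthogonal and $|Z_{il}|\le L\|g_k\|^2$. So $\|\bar A\|\le\max\{\|\bar A_0\|,nL\}$ at all times, and (12) follows from (7) and (9).

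Finally, $\varphi_k(s)\le0$ gives $\|w\|\le2\|g_k\|/\lambda_{min}(B_k)$. Under the stated condition $|h_k^Tw|\le\frac12$, and so $\|s\|\le2\|w\|$. $\square$

**Lemma 3.2.** *For each $\epsilon>0$ there is $\delta>0$ such that every trial step computed with $\|g_k\|\ge\epsilon$ and $\Delta_k\le\delta$ has $r\ge\max\{\eta,c_2\}$. In particular, each iteration ends after finitely many trials.*

**Proof.** Let $\Delta_k\le\min\{1,1/(2\bar\alpha),\epsilon/K\}$. Then $\|w\|\le2\|s\|$ and $\|w-s\|\le2\bar\alpha\|s\|^2$. Since $g_k$ and $B_k$ are bounded, Taylor's theorem gives

$$|f_k-f(x_k+s)-Pred_k(s)|\le C\Delta_k^2$$

with $C$ independent of $k$. By (10), $Pred_k(s)\ge\kappa\epsilon\Delta_k$. As $C_k\ge f_k$, we obtain $r\ge1-C\Delta_k/(\kappa\epsilon)$. $\square$

**Theorem 3.3.** *Suppose A1 and A2 hold and $\eta_{max}<1$. Then $g_k\to0$ and $s_k\to0$. If $x^*$ is a limit point at which $\nabla^2f(x^*)$ is nonsingular, then $x_k\to x^*$.*

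**Proof.** Here $\Delta_k$ denotes the radius at which $s_k$ is accepted. Since $Q_k\le1/(1-\eta_{max})$, for $k\in T$ we have

$$C_k-C_{k+1}=\frac{C_k-f_{k+1}}{Q_{k+1}}\ge(1-\eta_{max})\,\eta\,Pred_k(s_k).$$

The sequence $C_k$ is non-increasing and bounded below, so

$$\sum_{k\in T}Pred_k(s_k)<\infty. \tag{14}$$

Suppose that $\|g_k\|\ge2\epsilon>0$ for infinitely many $k\in T$. By (10) and (14), $\Delta_k\to0$ along these indices. Take $\delta\le1$ as in Lemma 3.2, so small that $L\delta(1+\gamma_2)/\gamma_2\le\epsilon$.

Start from one of these indices $k$ with $\Delta_k\le\delta$, and follow the iterations for as long as Step 4 produces radii not exceeding $\delta$. We claim that each of them has gradient norm at least $\epsilon$, belongs to $T$, and multiplies the radius by a factor in $[1+\gamma_2,M]$, and that no trial is rejected after iteration $k$. Indeed, if this holds up to some index, the steps taken so far have total length at most $\delta(1+\gamma_2)/\gamma_2$. The gradient has then changed by at most $\epsilon$, and Lemma 3.2 applies again.

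The last of these iterations, say $l\ge k$, has $l\in T$, $\|g_l\|\ge\epsilon$ and $\Delta_l>\delta/M$. Since $k$ can be arbitrarily large, this contradicts (10) and (14). Hence $g_k\to0$ along $T$, if $T$ is infinite. By (12) and (13), $s_k\to0$ along $T$, and therefore $g_{k+1}\to0$ along $T$.

For $k\notin T$, the gradient $g_{k+1}$ enters the filter. By (11), any two entries of norm at least $\epsilon$ are at distance at least $\gamma_g\epsilon$. The entries are bounded, so only finitely many have norm at least $\epsilon$. Thus $g_{k+1}\to0$ along all indices, and $s_k\to0$ by (12) and (13).

The limit points of a bounded sequence whose steps tend to zero form a connected set. All of them are stationary, and a stationary point with a nonsingular Hessian is isolated. This proves the last claim. $\square$

We turn to the order of convergence. Put

$$\alpha=t^n(t-1),\qquad \nu=\min\{\alpha,1\}.$$

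Since $1<t\le\tau_{n-1}<2$, we have $\alpha\le t<2$. Hence $\alpha\le\nu t$, and

$$t-1=\alpha t^{-n}\le\nu t^{1-n}\le\nu. \tag{15}$$

The next three lemmas use the following assumption.

A3. $g(x^*)=0$, $G=\nabla^2f(x^*)$ is positive definite, and $f$ is of class $\mathcal H_\alpha$ near $x^*$.

We write $e_k=x_k-x^*$ and $a_k=\|g_k\|$. Near $x^*$, the ratio $a_k/\|e_k\|$ lies between two positive constants.

**Lemma 3.4.** *Suppose A3 holds, $x_k\to x^*$ and $B_k\to G$. Then $s_k=s_k^F$ for all large $k$.*

**Proof.** By (13), all trial steps of iteration $k$ satisfy $\|s\|=O(a_k)$. Together with $\|s\|\le\Delta_k$ and (10), this gives $Pred_k(s)\ge c\|s\|^2$ for some $c>0$ and all large $k$. Since $w=s+O(\|s\|^2)$,

$$f_k-f(x_k+s)-Pred_k(s)=g_k^T(w-s)+\tfrac12w^TB_kw-\tfrac12s^TGs+o(\|s\|^2)=o(\|s\|^2).$$

Thus $r\ge1-o(1)$, uniformly over the trial steps. From some iteration on, no trial is rejected and the radius increases. Since $s_k^F\to0$, the full step is eventually feasible, and it is then taken. $\square$

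**Lemma 3.5.** *Suppose A3 holds. There are $\theta\in(0,\frac12]$ and $C>0$ such that, if $\|e_k\|\le\theta$ and $\|e_{k+1}\|\le\theta\|e_k\|$, then*

$$\|y_k-Gs_k\|\le Ca_k^\nu\|s_k\|, \tag{16}$$

$$|s_k^T(y_k-Gs_k)|\le C(a_k^\alpha+a_{k+1}^\nu)\|s_k\|^2. \tag{17}$$

**Proof.** Write $s=s_k$, and note that $\|s\|$ and $a_k$ are comparable. Let $\psi(z)=f(x_{k+1}-zs)$ and $b=\psi''(0)=s^T\nabla^2f(x_{k+1})s$. Then $b$ is comparable to $\|s\|^2$. Put $c=0$ if $\alpha\le1$, and $c=\psi'''(0)/6$ if $\alpha>1$. In both cases $c=O(\|s\|^3)$ and

$$\psi''(z)=b+6cz+O(\|s\|^{2+\alpha}),\qquad0\le z\le1.$$

The numbers in (4) are $d=\psi(1)-\psi(0)$, $p=\psi'(1)$ and $q=-\psi'(0)$. With $\xi=q/b$ and $\zeta=c/b$, integration gives

$$\frac{(d,p,q)}b=\big(\tfrac12-\xi+\zeta,\ 1-\xi+3\zeta,\ \xi\big)+O(\|s\|^\alpha). \tag{18}$$

Here $\xi=O(a_{k+1}/\|s\|)=O(\theta)$ and $\zeta=O(\|s\|)$. For small $\theta$, the point (18) lies in a neighborhood of $(\frac12,1,0)$ on which $d^2+pq>0$ and the functions

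$$\beta(d,p,q)=\frac{d+\sqrt{d^2+pq}}p,\qquad \Gamma(d,p,q)=\beta q+\beta^3p$$

are smooth. They are positively homogeneous of degrees zero and one, and $s^Ty_k=\Gamma(d,p,q)$.

At the point $(\frac12-\xi,1-\xi,\xi)$ we have $d^2+pq=\frac14$, so $\beta=1$ and $\Gamma=1$. The value of $\beta$ in (4) is therefore $1+O(\|s\|^\nu)$. Hence

$$y_k=g_{k+1}-g_k+O(\|s\|^{1+\nu})=Gs+O(\|s\|^{1+\nu}),$$

which is (16).

Now put $\Phi(\xi,\zeta)=\Gamma(\frac12-\xi+\zeta,1-\xi+3\zeta,\xi)$. We have just seen that $\Phi(\xi,0)=1$. Moreover,

$$\Phi(0,\zeta)=\frac{(1+2\zeta)^3}{(1+3\zeta)^2}=1+O(\zeta^2).$$

So $\partial\Phi/\partial\zeta$ vanishes at the origin, and

$$\Phi(\xi,\zeta)=1+O(|\xi\zeta|+\zeta^2)=1+O(a_{k+1}+\|s\|^2).$$

By (18) and $\alpha<2$, it follows that $s^Ty_k=b\,(1+O(a_{k+1}+\|s\|^\alpha))$. Since $b=s^TGs+O(a_{k+1}^\nu\|s\|^2)$, this proves (17). $\square$

**Lemma 3.6.** *Suppose A3 holds, $x_k\to x^*$, and infinitely many sweeps are opened. Then $B_k\to G$. Moreover, for all large $j$, sweep $j$ can be closed only after a step that is not the full step.*

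**Proof.** Let sweep $j$ be opened at iteration $m$. Then $a_m\le2^{-j}$, and $m\to\infty$ as $j\to\infty$. In this proof, the constants in $O(\cdot)$ do not depend on $j$ or $k$, and $o(\cdot)$ refers to $j\to\infty$, uniformly over the iterations of the sweep.

Arrange the $n$ probe vectors, followed by $s_m,s_{m+1},\dots$, in one sequence. Put $\omega=\lambda_{min}(G)/(2\|G\|)$. Call $s_i$ *transversal* if $\hat s_i$ is at distance at least $\omega$ from the span of its $n-1$ predecessors in this sequence. For $k\ge m$ consider the following statement.

$(P_k)$: For $m\le i<k$, the step $s_i$ is the full step, it is transversal, and

$$e_{i+1}=ja_i^t(v_i+z_i)\quad\text{with}\quad\|z_i\|\le j^{-1/2}. \tag{19}$$

The statement $(P_m)$ is empty. We show for large $j$ that, if $(P_k)$ holds, then the sweep is open at iteration $k$ and $B_k=G+o(1)$, and that $(P_{k+1})$ holds if $s_k=s_k^F$.

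*(i) Size of the gradients.* By (19), $a_{i+1}/(ja_i^t)$ lies between two positive constants. Since $j2^{-j(t-1)}\to0$, induction on $i$ gives, for large $j$,

$$a_i^t\le a_{i+1}\le j^2a_i^t,\qquad a_{i+1}=o(a_i),\qquad a_{i+1}\le2^{-j}\qquad(m\le i<k). \tag{20}$$

Lemma 3.5 therefore applies to these steps. The first inequality in (20) gives $a_l\le a_k^{\,t^{l-k}}$ for $m\le l\le k$. By (15),

$$a_l^\nu\le a_k^{t-1}\ \ \text{if }\max\{m,k-n+1\}\le l\le k,\qquad\quad a_{k-n}^\alpha\le a_k^{t-1}\ \ \text{if }k-n\ge m. \tag{21}$$

*(ii) Accuracy of $A_k$.* Let $\hat S$ be the matrix $S$ of iteration $k$ with its columns normalized. The number $|\det\hat S|$ is the product of the distances of the columns from the spans of the earlier columns. The probe vectors are orthogonal and the steps are transversal. Hence $|\det\hat S|\ge\omega^n$ and $\|\hat S^{-1}\|=O(1)$.

By (5), the symmetric matrix $\hat S^T(A_k-G)\hat S$ has the entries

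$$\frac{(s^i)^T(y^l-Gs^l)}{\|s^i\|\,\|s^l\|},\qquad i\le l.$$

There are three cases.

- If $(s^l,y^l)$ is a probe pair, the entry is $O(a_m^\nu)$, because $\nabla^2f$ is $\nu$-Hölder near $x^*$. In this case $m\ge k-n+1$.
- If $l\ge2$ and the pair comes from a step, that step has index $k-n-1+l\ge k-n+1$. By (16), the entry is $O(a_{k-n-1+l}^\nu)$.
- If $l=1$ and the pair comes from a step, then $i=1$. By (17), the entry is $O(a_{k-n}^\alpha+a_{k-n+1}^\nu)$.

In each case (21) applies, and so

$$\|A_k-G\|=O(a_k^{t-1})=o(1). \tag{22}$$

In particular, $\bar A=A_m=G+o(1)$. For $k>m$, (20) and (22) show that the tests (7) are passed. Thus the sweep is open at iteration $k$.

*(iii) The next error.* By (22), for large $j$ we have $[A_k]_k=A_k$ and $\sigma_k=ja_k^{t-1}=o(1)$. Hence $B_k=G+o(1)$. Using (22) and $t\le1+\nu$, we find

$$A_k^{-1}g_k=G^{-1}g_k+O(a_k^t)=e_k+O(a_k^t).$$

Also $s_k^F=w_k+O(a_k^2)$, since $h_k$ is bounded. If $s_k=s_k^F$, then (9) gives

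$$e_{k+1}=ja_k^tv_k+O(a_k^t)=ja_k^t\big(v_k+O(1/j)\big).$$

For large $j$ this is (19) with $i=k$. It also shows that $\|e_{k+1}\|=o(\|e_k\|)$, so $\hat s_k=-\hat e_k+o(1)$.

*(iv) Transversality of $s_k=s_k^F$.* If $k=m$, the predecessors of $s_k$ span the orthogonal complement of $g_m$. The distance of $\hat s_m$ from this space is

$$|\hat g_m^T\hat s_m|=\frac{\hat e_m^TG\hat e_m}{\|G\hat e_m\|}+o(1)\ge2\omega-o(1).$$

If $k>m$, then $\hat s_k=-v_{k-1}+o(1)$ by (19). The normalized predecessors of $s_k$ are the last $n-1$ columns of $\hat S$. By construction, $v_{k-1}$ is orthogonal to all of them except $\hat s_{k-1}$. The vector $s_{k-1}$ is parallel to $w_{k-1}$, whose two terms in (9) are orthogonal. Therefore

$$|v_{k-1}^T\hat s_{k-1}|\le\frac{\sigma_{k-1}a_{k-1}}{\|A_{k-1}^{-1}g_{k-1}\|}=o(1).$$

Since $\|\hat S^{-1}\|=O(1)$, every unit vector in the span of these columns is a combination of them with bounded coefficients. The projection of $v_{k-1}$ on that span is therefore $o(1)$, and the distance of $\hat s_k$ from it is $1-o(1)$. In both cases $s_k$ is transversal for large $j$, which proves $(P_{k+1})$.

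By induction, sweep $j$ stays open for as long as its steps are full, and $B_k=G+o(1)$ throughout the sweep. Between sweeps $j$ and $j+1$ we have $B_k=[A_m]_k=G+o(1)$, because $g_k\to0$. Hence $B_k\to G$. $\square$

**Theorem 3.7.** *Suppose A1 and A2 hold, $\eta_{max}<1$ and $1<t\le\tau_{n-1}$. Let $x^*$ be a limit point of the iterates of Algorithm 2.2. Suppose that $\nabla^2f(x^*)$ is positive definite and that $f$ is of class $\mathcal H_\alpha$ near $x^*$, where $\alpha=t^n(t-1)$. Then $x_k\to x^*$, and there is a constant $C$ such that*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^t \tag{23}$$

*for all large $k$. Every sufficiently late iteration evaluates $f$ once and $g$ once, both at $x_{k+1}$.*

*The same conclusions hold for $\eta_{max}=1$ if one assumes, as in [21], that $x_k\to x^*$ and $g(x^*)=0$.*

**Proof.** By Theorem 3.3, or by assumption when $\eta_{max}=1$, we have $x_k\to x^*$ and A3 holds.

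Suppose that infinitely many sweeps are opened. By Lemmas 3.6 and 3.4, all late steps are full steps. By Lemma 3.6 again, some sweep is then never closed, which is a contradiction.

So $j$ is eventually constant. Since $g_k\to0$, part (b) of Procedure 2.1 would open a further sweep at any late iteration at which none is open. The last sweep is therefore never closed. By (7), $s_k=s_k^F$ and $a_{k+1}\le j^2a_k^t$ for all large $k$. This gives (23).

At such an iteration no probes are made. The full step is feasible for the final radius, so it was feasible for the initial radius and was the first trial step. The tests of Step 3 for a given step do not depend on the radius, so this first trial was accepted. $\square$

**Corollary 3.8.** *Suppose A1 and A2 hold, $\eta_{max}<1$, and $x^*$ is a limit point with $\nabla^2f(x^*)$ positive definite.*

(1): *If $\nabla^2f$ is Lipschitz near $x^*$ and $t=\tau_n$, then $x_k\to x^*$ with Q-order at least $\tau_n$.*

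(2): *If $\nabla^3f$ is Lipschitz near $x^*$ and $t=\tau_{n-1}$, then $x_k\to x^*$ with Q-order at least $\tau_{n-1}$.*

**Proof.** Apply Theorem 3.7. In the first case $\alpha=1$, and in the second $\alpha=\tau_{n-1}<2$. $\square$

## 4. Worst-case Results

We now bound the order that any method can guarantee. A *deterministic method* chooses a point $x_0$, and then chooses each $x_{k+1}$ as a function of the values $f(x_i)$ and $g(x_i)$, $i\le k$. In this section $k$ counts evaluation points. The proof builds the objective in response to the method. This technique is classical (see [14], and [2] for orders of convergence in one variable).

**Theorem 4.1.** *Let $n\ge2$, $\alpha>0$ and $\tau=\tau(n-1,\alpha)$. For every deterministic method there are a constant $C$ and a function $f$ of class $\mathcal H_\alpha$ on $R^n$, with $\frac12I\preceq\nabla^2f\preceq\frac32I$, whose minimizer $x^*$ satisfies*

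$$\|x_k-x^*\|\ge\tfrac12\exp(-C\tau^k)\qquad\text{for all }k\ge0.$$

*In particular, neither the Q-order nor the R-order of $\{x_k\}$ exceeds $\tau$.*

**Proof.** Let $c\in(0,\frac1{16}]$ be a constant to be fixed below, and define

$$\ell_i=1\quad(i\le0),\qquad \ell_{k+1}=c\,2^{-k}\ell_k\,\ell_{k-n+1}^\alpha\quad(k\ge0). \tag{24}$$

Then $\ell_{k+1}\le\ell_k/16$ for $k\ge0$. Fix a $C^\infty$ function $\chi$ that equals one near the origin and has compact support in the open unit ball. Let $\Lambda_k$ be the affine hull of the points $x_i$ with $\max\{0,k-n+2\}\le i\le k$.

We construct functions $F_k$ with $\frac12I\preceq\nabla^2F_k\preceq\frac32I$, whose minimizers $z_k$ satisfy

$$\operatorname{dist}(z_k,\Lambda_k)\ge\ell_k\quad(k\ge0),\qquad\|z_k-z_{k-1}\|\le3\ell_k\quad(k\ge1). \tag{25}$$

The method receives the values $F_k(x_k)$ and $\nabla F_k(x_k)$. Since $x_i\in\Lambda_i$, (25) implies

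$$\|x_i-z_k\|\ge\ell_i-3\sum_{l>i}\ell_l\ge\ell_i/2\qquad(0\le i\le k). \tag{26}$$

Start with $F_0(x)=\frac12\|x-z_0\|^2$, where $\|z_0-x_0\|=1$.

*(i) The perturbation.* Suppose that $F_0,\dots,F_k$ have been constructed. Then $x_{k+1}$ is determined. The sets $\Lambda_k$ and $\Lambda_{k+1}$ lie in the affine hull of at most $n$ points, and hence in a hyperplane $\Pi$. Let $v$ be a unit normal of $\Pi$, oriented so that the signed distance of $z_k$ from $\Pi$ is non-negative. Let $u$ be the unit vector pointing to $z_k$ from its projection on $\Lambda_k$. Put

$$\varrho=\tfrac12\ell_{k-n+1},\qquad D=\min\{\operatorname{dist}(z_k,\Lambda_k),\varrho\}\ge\tfrac12\ell_k,\qquad \bar z=z_k-Du,$$

$$E=\frac{3\ell_{k+1}}{2D}\big(vu^T+uv^T-(u^Tv)uu^T\big),$$

$$\phi_k(x)=-\tfrac12\,\chi\Big(\frac{x-z_k}\varrho\Big)(x-\bar z)^TE(x-\bar z),\qquad F_{k+1}=F_k+\phi_k.$$

*(ii) Earlier answers are unchanged.* By (26), the points $x_i$ with $i\le k-n+1$ lie outside the support of $\phi_k$. The other points $x_i$ with $i\le k$ lie in $\Lambda_k$. If $\operatorname{dist}(z_k,\Lambda_k)\ge\varrho$, they are outside the support too. Otherwise $\bar z\in\Lambda_k$, so $x_i-\bar z$ is orthogonal to $u$ and $v$, and $E(x_i-\bar z)=0$. In all cases $\phi_k$ and $\nabla\phi_k$ vanish at $x_0,\dots,x_k$.

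*(iii) Smoothness.* We have $\|E\|\le9\ell_{k+1}/\ell_k=9c\,2^{-k}(2\varrho)^\alpha$, and $\|x-\bar z\|\le2\varrho$ on the support of $\phi_k$. With $N=\lceil\alpha\rceil+1$, it follows that

$$\sup\|\nabla^i\phi_k\|\le C'c\,2^{-k}\varrho^{2+\alpha-i},\qquad0\le i\le N+1,$$

where $C'$ depends only on $n$, $\alpha$ and $\chi$. Since $\varrho\le1$ and $N<2+\alpha$, the derivatives of order at most $N$ are bounded by $C'c\,2^{-k}$. Using the bound for $i=N$ when $\|x-x'\|\ge\varrho$, and the bound for $i=N+1$ otherwise, we also get

$$\|\nabla^N\phi_k(x)-\nabla^N\phi_k(x')\|\le2C'c\,2^{-k}\|x-x'\|^{2+\alpha-N}.$$

Fix $c$ so that $2C'c\le\frac12$. Then $\|\nabla^2F_{k+1}-I\|\le\frac12$ everywhere.

*(iv) The new minimizer.* We have $\nabla F_{k+1}(z_k)=-DEu=-\frac32\ell_{k+1}v$. Hence

$$z_{k+1}-z_k=\tfrac32\ell_{k+1}H^{-1}v,$$

where $H$ is the mean of $\nabla^2F_{k+1}$ over the segment $[z_k,z_{k+1}]$. Thus $\|z_{k+1}-z_k\|\le3\ell_{k+1}$ and $v^T(z_{k+1}-z_k)\ge\ell_{k+1}$. So $z_{k+1}$ is at distance at least $\ell_{k+1}$ from $\Pi\supset\Lambda_{k+1}$, and (25) holds for $k+1$.

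*(v) The limit.* By (iii), $f=F_0+\sum_k\phi_k$ is of class $\mathcal H_\alpha$ and satisfies the stated Hessian bounds. By (ii), the method applied to $f$ generates the points $x_k$. The minimizer of $f$ is $x^*=\lim z_k$, and (26) gives $\|x_k-x^*\|\ge\ell_k/2$.

Finally, by (24) the numbers $b_k=-\ln\ell_k$ satisfy

$$b_{k+1}=b_k+\alpha b_{k-n+1}+\ln(2^k/c).$$

Since $\tau^{-1}+\alpha\tau^{-n}=1$, the numbers $M_k=\max_{i\le k}b_i\tau^{-i}$ satisfy $M_{k+1}\le M_k+\tau^{-k-1}\ln(2^k/c)$. They are therefore bounded, and $b_k\le C\tau^k$. $\square$

Let $0<\alpha\le\tau_{n-1}$. Theorems 3.7 and 4.1 place the best order that can be guaranteed on strongly convex functions of class $\mathcal H_\alpha$ between $\tau(n,\alpha)$ and $\tau(n-1,\alpha)$. In other words, the order reached by Algorithm 2.2 in $n$ variables cannot be exceeded by any deterministic method in $n+1$ variables.

For fixed $b>0$, the number $\tau=1+b\ln m/m$ satisfies $\tau^m(\tau-1)=m^{b-1+o(1)}$. Hence $\tau(m,\alpha)=1+(1+o(1))\ln m/m$ as $m\to\infty$, for every fixed $\alpha$. So, for any fixed finite smoothness, the amount by which the orders in Corollary 3.8 exceed one is optimal up to a factor $1+o(1)$ as $n\to\infty$. Table 1 gives some values.

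**Table 1. Orders per evaluation of $f$ and $g$**

| $n$ | $\tau_n$: secant R-order, and Q-order reached on $\mathcal H_1$ | $\tau_{n-1}$: Q-order reached on $\mathcal H_2$, and upper limit on $\mathcal H_1$ | $\tau(n-1,2)$: upper limit on $\mathcal H_2$ |
|---|---|---|---|
| 2 | 1.466 | 1.618 | 2.000 |
| 3 | 1.380 | 1.466 | 1.696 |
| 4 | 1.325 | 1.380 | 1.544 |
| 5 | 1.285 | 1.325 | 1.451 |
| 10 | 1.184 | 1.197 | 1.256 |

## 5. Conclusions

With the model matrices of Procedure 2.1 and a safeguarded filter, the method of [21] drives the whole gradient sequence to zero under A1, A2 and $\eta_{max}<1$. At a limit point with a positive definite Hessian, a suitable order parameter gives Q-order at least $\tau_n$ for a Lipschitz Hessian and at least $\tau_{n-1}$ for a Lipschitz third derivative. Convergence of the iterates and the Dennis–Moré condition are no longer assumed. The gain over the secant order comes from the function values in the conic secant vector.

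These results are asymptotic and assume exact arithmetic. They do not concern the BFGS update used in the experiments of [21], and we have not tested the algorithm numerically. The exact optimal order between the bounds of Theorems 3.7 and 4.1 remains open.
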